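# SHARP BOUNDS ON THE RESTARTS AND COST OF THE SEED METHOD FOR LINEAR SYSTEMS WITH MULTIPLE RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of Chan and Wan predicts that the seed conjugate gradient (CG) method needs about $k$ seeds to solve a symmetric positive definite system $AX=B$ with $\operatorname{rank}(B)=k$. We determine its worst case in exact arithmetic when the seeds are taken in the given order. Suppose that $B$ has $N\ge k\ge2$ columns, the condition number is at most $\kappa$, where $\kappa\ge4$, and the relative residual tolerance is $\epsilon\le1/\kappa$. Let $L=\log(1/\epsilon)$. Up to absolute constants, the worst-case number of seeds is $\min\{N,k\kappa L\}$ and the worst-case number of matrix–vector products is $k\sqrt\kappa L+\min\{\sqrt{k\kappa NL},k\kappa L\}$. Solving the seeds to tolerance $\epsilon/2$ removes the second term. To guarantee $k$ seeds as $\epsilon\to0$, a seed tolerance $\epsilon^\gamma$ suffices if $\gamma>k$ and fails if $\gamma<k$. For finely sampled polynomial right-hand sides of degree $d$ and comparable norms, the critical exponent is $1+(1+\frac12+\dots+\frac1d)$. We also bound the number of restarts of the block seed method from both sides.

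**Key words.** multiple right-hand sides, seed method, Galerkin projection, conjugate gradient method, lower bounds

**AMS subject classifications.** 65F10, 65Y20

**1. Introduction.** Consider the systems

$$AX=B,\qquad B=[b^{(1)}\cdots b^{(N)}],\tag{1}$$

with a real symmetric positive definite matrix $A$. The columns of $B$ are often samples of a smooth function $b(t)$, so that $B$ has low rank or nearly so. One would like the work to depend on the rank and not on the number of samples.

Parlett [11] and Saad [12] studied the reuse of one Krylov subspace for other right-hand sides by Galerkin projection. In the version of Smith, Peterson, and Mittra [13], CG is applied to one system, the seed, and its direction vectors update all the others. The process then restarts with a new seed.

Chan and Wan [3, Theorem 3.5] analyzed this method for $\operatorname{rank}(B)=k$, without any rule for choosing the seeds. They bounded the residuals after $k$ seeds by a multiple of the sum of the final off-diagonal Lanczos coefficients of the runs. If those coefficients are of the order of the tolerance, about $k$ seeds should suffice. In particular, $d+1$ seeds should suffice for a polynomial $b(t)$ of degree $d$, and blocks of size $q$ should divide the count by $q$. However, CG usually meets its tolerance without any Lanczos coefficient becoming small.

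Later work extends seeding to QMR [10] and combines it with shared CG coefficients [8]. Abdel-Rehim, Morgan, and Wilcox [1] show by experiment that repeated seeding can undo the removal of small eigencomponents. They recommend seeding once and solving that seed past convergence. For a single system, the matrix–vector complexity is known to be of order $\sqrt\kappa\log(1/\epsilon)$ [4]. We know of no earlier sharp bound on the restarts or the cost of the seed method under a residual test.

This paper gives such bounds for exact arithmetic and seeds taken in the given order.

* With enough columns, the worst case as $\epsilon\to0$ costs as much as one CG solve and $k-1$ *steepest descent* solves, with a restart for every steepest descent step. We find the order of the cost for every $N\ge k$ when $\epsilon\le1/\kappa$.
* Closeness of the right-hand sides does not prevent the slowdown. For $3\le N\le\kappa/32$ and $\epsilon\le1/\kappa$, $N$ equally spaced points on a line segment can require order $N$ seeds and order $\sqrt{\kappa N}$ products.
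* Halving the seed tolerance restores a cost of order $k\sqrt\kappa\log(1/\epsilon)$. Restoring the predicted number of seeds takes a power of the tolerance, which we determine for general and for polynomial right-hand sides.

These results do not contradict the inequality in [3, Theorem 3.5]. They show that its Lanczos coefficients cannot be replaced by the tolerance, and they show what holds instead.

The upper bounds use a regularized determinant as a potential. This device is familiar from online learning [7] and is related to determinant arguments for reduced bases [5]. The lower bounds combine the two-cycle of restarted CG on $m+1$ eigenvalues, which goes back to Forsythe [6], with a multiplicative form of the interlacing construction of tight frames [2].

Section 2 describes the method and section 3 analyzes it. Section 4 treats polynomial right-hand sides, section 5 treats the block method, and section 6 concludes.

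We write $\|y\|$ for the Euclidean norm and $|y|=\|A^{-1/2}y\|$. If $y$ is a residual, $|y|$ is the $A$-norm of the error. The relation $\preceq$ is the semidefinite order, and $\asymp$ means equality up to absolute constant factors.

**2. Single seed method.** Suppose $m$ CG steps are applied to a seed with residual $r$. Let the columns of $V$ be a basis of $K_m=\operatorname{span}\{r,\dots,A^{m-1}r\}$. By [3, Lemma 3.1], every residual, including that of the seed, is multiplied by

$$\Pi=I-AV(V^TAV)^{-1}V^T.\tag{2}$$

This takes $m$ products with $A$ in total. We allow the seed tolerance $\delta$ to differ from the required tolerance $\epsilon$, with $0<\delta\le\epsilon<1$. The method of [3] has $\delta=\epsilon$.

```
Single Seed Method

set x(j) = 0 and r(j) = b(j) for all j
for j = 1, ..., N
    if ||r(j)|| > epsilon ||b(j)|| then        % system j is a seed
        run CG on system j until ||r(j)|| <= delta ||b(j)||
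        project systems j+1, ..., N onto the Krylov subspace of this run
    end if
end for
```

Let $S$ be the number of seeds, so that there are $S-1$ restarts. Let $m_p$ be the length of the $p$th run, and let $W=\sum_p m_p$ be the cost. Scaling $A$ or a column of $B$ changes none of these numbers. Unless stated otherwise, the spectrum of $A$ therefore lies in $[1,\kappa]$ and the columns of $B$ have unit norm.

We denote by $S^*$ and $W^*$ the suprema of $S$ and $W$ over all such $A$, of any order, and all $B$ with at most $N$ columns and rank at most $k$. We allow $N=\infty$. In sections 3 and 5 we assume

$$\kappa\ge4,\qquad N\ge k\ge2,\qquad\delta\le1/\kappa,\tag{3}$$

and we put

$$L=\log\frac1\delta,\qquad \Lambda=(k-1)L+k\log(5\kappa^4L),$$

$$g=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \mu=\max\Big\{\log\frac{\kappa+1}{\kappa-1},\ \log\frac\epsilon\delta\Big\}.$$

Then $\Lambda\le7kL$, $\mu<L$, $g\asymp\kappa^{-1/2}$, $e^g\le3$, and $\cosh g=(\kappa+1)/(\kappa-1)$.

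A small example shows what can go wrong. Let $0<\theta\le1/2$, $\delta=\epsilon=\theta^{N-1}$, and

$$A=\begin{pmatrix}1&0&0\\0&1&-\theta\\0&-\theta&1\end{pmatrix},\qquad b^{(1)}=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad b^{(j)}=\begin{pmatrix}1\\ \theta^{N-j}\\0\end{pmatrix}\quad(j\ge2).$$

The first run removes the first coordinate of every residual. Each later run takes one step, which swaps the other two coordinates and multiplies them by $\theta$. Every system after the first has residual norm $\epsilon/\theta$ when its turn comes. Thus all $N$ systems become seeds, although $B$ has rank two. After two seeds, the last residual still has norm $\epsilon^{1/(N-1)}$.

**3. Analysis of the single seed method.** We first describe a single run. We then bound the total progress of all runs and construct problems that nearly attain the bound.

**3.1. Lanczos connection.** We shall use the classical Chebyshev estimate

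$$|\Pi r|\le|r|/\cosh(mg)\tag{4}$$

and the inequalities $\kappa^{-1/2}\|y\|\le|y|\le\|y\|$. The matrix $\tilde\Pi=A^{-1/2}\Pi A^{1/2}$ is an orthogonal projector. Hence *every product of matrices of the form (2) has norm at most $\sqrt\kappa$*. The next lemma uses the splitting of the projected residual found in [12] and [3, (17)].

LEMMA 3.1. *There is a vector $\phi$ such that $\|\phi\|^2\le\kappa$, $(\phi^Tr)^2\le\|\Pi r\|^2$, and*

$$\Pi^T\Pi\preceq I-\frac{rr^T}{\|r\|^2}+\phi\phi^T.$$

*The same holds with $\Pi$ and $r$ replaced by $\tilde\Pi$ and $\tilde r=A^{-1/2}r$.*

*Proof.* Let $v$ be a unit vector in $K_{m+1}$ orthogonal to $K_m$, or let $v=0$ if there is none. For every $y$ we have $\Pi y\perp K_m$ and $y-\Pi y\in K_{m+1}$. So $Z=(I-vv^T)\Pi$ is the orthogonal projector onto $K_{m+1}^\perp$. In particular $\|Z\|\le1$ and $Zr=0$, which gives $Z^TZ\preceq I-rr^T/\|r\|^2$. Now take $\phi=\Pi^Tv$ and use $\Pi^T\Pi=Z^TZ+\phi\phi^T$.

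For $\tilde\Pi$, let $v$ be the unit vector along $\tilde\Pi\tilde r$, or $0$ if that vector vanishes. Then $(I-vv^T)\tilde\Pi$ is a contraction that annihilates $\tilde r$, and the same argument applies. $\square$

A *chain of length $m$* is a positive definite unreduced tridiagonal matrix $J$, with indices $0,\dots,m$, that commutes with the reversal $E:e_i\mapsto e_{m-i}$. For a chain, define $\pi\in\mathbb R^{m+1}$ by $\pi_0=1$ and $(J\pi)_i=0$ for $i<m$.

LEMMA 3.2. (a) *CG for $J$ with initial residual $e_0$ has residual $e_i/\pi_i$ after $i\le m$ steps, and residual zero after $m+1$ steps.*

(b) *Let $A=J\otimes I_d$, and let $U$ be orthogonal and commute with $A$. Suppose the seed residual is $\sigma U(e_0\otimes u)$, where $\sigma>0$ and $\|u\|=1$. After $i\le m$ steps its norm is $\sigma/|\pi_i|$. If the run has $m$ steps, there is an orthogonal $U'$ commuting with $A$ such that, for all $x\in\mathbb R^d$,*

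$$\Pi U(e_0\otimes x)=U'(e_0\otimes M(u)x),\qquad M(u)=I-(1-\theta)uu^T,\quad\theta=1/\pi_m.$$

*Proof.* (a) Here $K_i=\operatorname{span}\{e_0,\dots,e_{i-1}\}$. For $i\le m$, the residual $e_0-Jx$, with $x\in K_i$, is therefore a multiple of $e_i$. Its inner product with $\pi$ is $1-(J\pi)^Tx=1$. Finally, $K_{m+1}$ is the whole space.

(b) By a change of basis we may take $U=I$. The Krylov subspace is $K_i\otimes u$, so (a) gives the norms and

$$\Pi(e_0\otimes x)=e_0\otimes(I-uu^T)x+\theta\,e_m\otimes uu^Tx.$$

Take $U'=I\otimes(I-uu^T)+E\otimes uu^T$. $\square$

Thus a run contracts one direction by $\theta$ and leaves a problem of the same form. Two chains will be used repeatedly. The first is

$$J=\frac1{1-\theta}\begin{pmatrix}1&-\theta\\-\theta&1\end{pmatrix},\qquad\pi_1=1/\theta,\tag{5}$$

with eigenvalues $1$ and $(1+\theta)/(1-\theta)$. For the second, define the symmetric matrix $\Delta$ by $x^T\Delta x=\sum_{i=1}^m(x_i-x_{i-1})^2$, and let

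$$J=I+\frac{\kappa-1}4\Delta,\qquad\pi_i=\frac{\cosh((i+\frac12)g)}{\cosh(g/2)}.\tag{6}$$

Its spectrum lies in $[1,\kappa]$. The formula for $\pi_i$ follows from the recurrence $\pi_{i+1}+\pi_{i-1}=2\pi_i\cosh g$ with $\pi_{-1}=\pi_0$.

**3.2. Total progress of the seed systems.** Let $r_p$ and $r_p'=\Pi_pr_p$ be the initial and final residuals of the $p$th seed.

LEMMA 3.3. *For $0<\eta\le1$,*

$$\prod_{p=1}^S\frac{\|r_p\|}{\|r_p'\|+\eta}\le\Big(\frac{\sqrt{\kappa+2}}\eta\Big)^k.\tag{7}$$

*The same holds with $|\cdot|$ in place of $\|\cdot\|$.*

*Proof.* Put $\omega=\eta/\sqrt{\kappa+1}$ and $D(C)=\det(I+C/\omega^2)$. We claim that, for a run with initial residual $r$ and any $C\succeq rr^T$,

$$\frac{D(\Pi C\Pi^T)}{D(C)}\le\Big(\frac{\|\Pi r\|+\eta}{\|r\|}\Big)^2.\tag{8}$$

Let $F=C^{1/2}/\omega$, $H=I+F^2$, and $u=r/\|r\|$. By Lemma 3.1,

$$D(\Pi C\Pi^T)=\det(I+F\Pi^T\Pi F)\le\det(H-Fuu^TF+F\phi\phi^TF).$$

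Put $a=(u^TH^{-1}u)^{1/2}$, $b=(\phi^TH^{-1}\phi)^{1/2}\le\sqrt\kappa$, and $\rho=\|\Pi r\|/\|r\|$. Since $FH^{-1}F=I-H^{-1}$, the formula for a rank-two update shows that the last determinant, divided by $\det H$, equals

$$a^2(1+\|\phi\|^2-b^2)+(u^T\phi-u^TH^{-1}\phi)^2.$$

This is at most

$$a^2(1+\kappa-b^2)+(\rho+ab)^2\le(\rho+a\sqrt{1+\kappa})^2.$$

From $H\succeq I+rr^T/\omega^2$ we get $a\le\omega/\|r\|$, which proves (8).

Let $C_0$ be the orthogonal projector onto the range of $B$, and let $C_p=\Pi_pC_{p-1}\Pi_p^T$. Since $C_0\succeq b^{(j)}(b^{(j)})^T$ for all $j$, we have $C_{p-1}\succeq r_pr_p^T$. Multiply (8) over all runs, and use $D(C_S)\ge1$ and $D(C_0)\le((\kappa+2)/\eta^2)^k$. This gives (7).

For the other norm, use $\tilde\Pi_p$ and $\tilde r_p$ and start from $A^{-1/2}C_0A^{-1/2}$. This matrix also has rank at most $k$ and norm at most one. $\square$

LEMMA 3.4. *We have $m_1\le1+(L+\log\kappa)/g$ and*

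$$\sum_{p=2}^S\log\cosh(m_pg)\le\Lambda,\qquad(S-1)\log\frac\epsilon\delta\le\Lambda.\tag{9}$$

*Proof.* Run $p$ has not stopped after $m_p-1$ steps. So, by (4),

$$\delta/\sqrt\kappa<|r_p|/\cosh((m_p-1)g).\tag{10}$$

As $|r_1|\le1$ and $2\sqrt\kappa\le\kappa$, this gives the bound for $m_1$.

Let $R=\max\{1,S/k\}$, so that $(1+1/R)^S\le e^k$. Take $\eta=\delta/(3\sqrt\kappa R)$. Since $e^g\le3$, (10) gives $R\eta\le|r_p|/\cosh(m_pg)$. Hence

$$\frac{|r_p|}{|r_p'|+\eta}\ge\frac{\cosh(m_pg)}{1+1/R}.$$

For $p=1$ we use instead $|r_1|\ge\kappa^{-1/2}$ and $|r_1'|+\eta\le\delta(1+1/R)$. Lemma 3.3 yields

$$\prod_{p=2}^S\cosh(m_pg)\le\delta^{1-k}\sqrt\kappa\,\big(3eR\sqrt{\kappa(\kappa+2)}\big)^k\le\delta^{1-k}(\kappa^3R)^k.\tag{11}$$

Here we used $3e\sqrt{\kappa(\kappa+2)}\le10\kappa$, $k\ge2$, and $10\kappa^{5/4}\le\kappa^3$.

We next show that $R\le5\kappa L$, assuming as we may that $R=S/k$. Each factor on the left of (11) is at least $\cosh g\ge e^{2/\kappa}$. Also $\log\kappa\le L$ and $\log R\le\log\kappa+R/\kappa-1$. Therefore

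$$R\le\tfrac12+\tfrac\kappa2(4L+\log R)\le\tfrac52\kappa L+\tfrac12R.$$

So $R\le5\kappa L$, and (11) gives the first inequality in (9).

Finally, apply (7) with $\eta=\delta/R$. We have $\|r_1\|=1$, $\|r_p\|>\epsilon$, and $\|r_p'\|\le\delta$. Thus $(\epsilon/\delta)^{S-1}\le\delta^{1-k}(eR\sqrt{\kappa+2})^k\le e^\Lambda$. $\square$

*Remark.* Neither proof uses the order of the seeds. The upper bounds of this section therefore hold for every rule that selects an unsolved system as seed.

**3.3. Number of restarts.** The next lemma is a converse to (9), with $(k-1)L$ in place of $\Lambda$.

LEMMA 3.5. *Let $J$ be a chain of length $m\ge1$ with spectrum in $[1,\kappa]$ and $\pi_0<\dots<\pi_m$. Let $s\ge k-1$ be an integer. Suppose that*

$$\pi_m>\epsilon/\delta,\qquad s\log\pi_m\le(k-1)L.$$

*Then there is a problem of rank at most $k$ with $s+1$ columns, all of which become seeds, such that $m_1=\lceil L/g\rceil$ and $m_2=\dots=m_{s+1}=m$. None of its residual tests holds with equality.*

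*Proof.* Put $d=k-1$ and $\theta=1/\pi_m$. For $1\le i\le d$ and $0\le p\le s$, let

$$\ell_i(p)=\min\big\{s/d,\ \max\{0,\ p-(i-1)s/d\}\big\}.$$

Then $\sum_i\ell_i(p)=p$. Because $s/d\ge1$, we also have

$$\ell_1(p)\ge\ell_1(p-1)\ge\ell_2(p)\ge\dots\ge\ell_d(p)\ge\ell_d(p-1).$$

We first find unit vectors $u_p\in\mathbb R^d$ such that $G_p=M(u_p)\cdots M(u_1)$ has singular values $\theta^{\ell_i(p)}$. We use the converse of the interlacing theorem [9, section 4.3]: if a real symmetric $Q$ has eigenvalues $\alpha_i$, and $\beta_1\le\alpha_1\le\dots\le\beta_d\le\alpha_d$, then $Q-ff^T$ has eigenvalues $\beta_i$ for some real $f$.

Start with $G_0=I$. Given $G_{p-1}$, apply this theorem with $Q=G_{p-1}^TG_{p-1}$ and $\beta_i=\theta^{2\ell_i(p)}$. Comparing determinants gives $1-\|G_{p-1}^{-T}f\|^2=\theta^2$. So $u_p=G_{p-1}^{-T}f/\sqrt{1-\theta^2}$ is a unit vector. Since $M(u_p)^2=I-(1-\theta^2)u_pu_p^T$, we obtain $G_p^TG_p=Q-ff^T$, as required.

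Choose $\sigma$ with $\max\{\epsilon,\delta\pi_{m-1}\}<\sigma<\delta\pi_m$, and put $x_p=\sigma G_{p-1}^{-1}u_p$. Then $\|G_px_p\|=\sigma\theta<\delta$. The singular values of $G_p$ are at least $\theta^{s/d}\ge\delta$, so $\|x_p\|<1$.

Let $J_0$ be the chain (6) of order $\lceil L/g\rceil$. Define

$$A=J_0\oplus(J\otimes I_d),\qquad b^{(1)}=e_0\oplus0,\qquad b^{(p+1)}=\sqrt{1-\|x_p\|^2}\,e_0\oplus(e_0\otimes x_p).$$

After $i<L/g$ steps, the first residual has norm at least $e^{-ig}>\delta$. The first run therefore continues until it terminates exactly. It removes the first block of every residual and leaves the second block unchanged.

By induction and Lemma 3.2, the residual of system $p+1$ at its turn is represented by $G_{p-1}x_p=\sigma u_p$. This system is a seed because $\sigma>\epsilon$. Its run has exactly $m$ steps because $\sigma/\pi_m<\delta<\sigma/\pi_{m-1}$. $\square$

THEOREM 3.6. *Under* (3),

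$$\min\Big\{N,\Big\lceil\frac{(k-1)L}\mu\Big\rceil\Big\}\le S^*\le\min\Big\{N,\ 1+\frac\Lambda\mu\Big\}.$$

*Proof.* The upper bound follows from (9). For the lower bound, let $s+1$ be its value. Then $s\ge k-1$ and $s\mu<(k-1)L$. Apply Lemma 3.5 to the chain (5) with $\theta=e^{-(k-1)L/s}$. As $\theta<e^{-\mu}$, its spectrum lies in $[1,\kappa]$ and $\pi_1>\epsilon/\delta$. $\square$

For instance, [3, Example 2] has $k=4$, $\kappa=100$, and $\delta=\epsilon=10^{-8}$, and it uses four seeds. Other problems with these parameters and more columns need over 2700.

COROLLARY 3.7. *Fix $k\ge2$ and $\kappa\ge4$, let $N=\infty$, and let $\epsilon\to0$.*

(a) *If $\delta=\epsilon$, then $S^*=(k-1)L/\log\frac{\kappa+1}{\kappa-1}+O(\log L)$.*

(b) *Let $\delta=\epsilon^\gamma$ with $\gamma>1$ fixed. For all small $\epsilon$, we have $S^*=k$ if $\gamma>k$, and $S^*>k$ if $\gamma<k$. Whenever $(k-1)/(\gamma-1)$ is not an integer, for all small $\epsilon$,*

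$$S^*=k+\Big\lfloor\frac{k-1}{\gamma-1}\Big\rfloor.$$

*Proof.* Part (a) is immediate. In (b), $\mu=(1-1/\gamma)L$ for small $\epsilon$. Hence $(k-1)L/\mu$ equals $X=k-1+(k-1)/(\gamma-1)$, and $\Lambda/\mu\to X$. So eventually $\lceil X\rceil\le S^*\le\lfloor X\rfloor+1$. $\square$

**3.4. Cost.** Let $\psi(x)=\operatorname{arccosh}(e^x)$ and $\Psi(s,X)=s\,\psi(X/s)/g$. As the inverse of $\log\cosh$, the function $\psi$ is increasing and concave, with $\psi(0)=0$. So $\Psi$ increases in both arguments. The identity $\psi(x)=x+\log(1+\sqrt{1-e^{-2x}})$ and the bound $\cosh y\le e^{y^2/2}$ give

$$\max\{x,\sqrt{2x}\}\le\psi(x)\le x+\min\{\log2,\sqrt{2x}\}.\tag{12}$$

THEOREM 3.8. *Assume* (3) *and $\delta=\epsilon$. Let $s=\min\{N,\lceil(k-1)L/\mu\rceil\}-1$. Then*

$$\frac Lg+\max\Big\{s,\ \Psi(s,(k-1)L)-\frac{3s}2\Big\}\le W^*\le1+\frac{L+\log\kappa}g+\Psi(S^*-1,\Lambda).\tag{13}$$

*Consequently,*

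$$W^*\asymp k\sqrt\kappa\,L+\min\big\{\sqrt{k\kappa NL},\ k\kappa L\big\}.\tag{14}$$

*If $N=\infty$, and $k$ and $\kappa$ are fixed, then as $\epsilon\to0$,*

$$W^*=\frac L{\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}+\frac{(k-1)L}{\log\frac{\kappa+1}{\kappa-1}}+O(\log L).\tag{15}$$

*Proof.* The upper bound in (13) follows from Lemma 3.4 and Jensen's inequality for $\psi$.

The problem in the proof of Theorem 3.6 costs at least $L/g+s$. For the other lower bound, put $m=\lfloor\psi((k-1)L/s)/g-\frac12\rfloor$. If $m\le0$, then $\Psi(s,(k-1)L)<3s/2$ and there is nothing more to prove. Otherwise, the chain (6) of length $m$ satisfies

$$1<\pi_m\le\cosh((m+\tfrac12)g)\le e^{(k-1)L/s}.$$

Lemma 3.5 gives $W^*\ge L/g+sm$, and (13) follows.

To obtain (14), note that $\max\{s,\Psi-3s/2\}\ge2\Psi/5$. By (12), $\Psi(s,X)\asymp\sqrt\kappa(X+\sqrt{sX})$. Since $\mu\asymp1/\kappa$ and $\Lambda\asymp(k-1)L\asymp kL$, both $s$ and $S^*-1$ are of order $\min\{N,k\kappa L\}$.

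For (15), convexity gives $\log\cosh(m_pg)\ge m_p\mu$. So (9) implies $W\le m_1+\Lambda/\mu$, which matches $L/g+s$ up to $O(\log L)$. $\square$

The second term in (14) comes from short runs that barely reduce their residuals. A slightly smaller seed tolerance rules these out.

THEOREM 3.9. *Assume* (3) *and $\delta<\epsilon$. Then*

$$\frac{kL}g\le W^*\le1+\frac{L+\log\kappa}g+\frac\Lambda g\Big(1+\frac{\log2}{\log(\epsilon/\delta)}\Big).$$

*In particular, $W^*\asymp k\sqrt\kappa L$ for $\delta\le\epsilon/2$, independently of $N$.*

*Proof.* We have $m_pg\le\log\cosh(m_pg)+\log2$. Sum over $p\ge2$ and apply Lemma 3.4. For the lower bound, take the direct sum of $k$ copies of $J_0$ from the proof of Lemma 3.5, with one right-hand side $e_0$ in each copy. $\square$

**4. Polynomial right-hand sides.** We now take $b^{(j)}=b((j-1)h)$, where $h=1/(N-1)$ and $b$ is a polynomial. This is the special case singled out in [3, section 3.3]. The columns are no longer normalized.

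**4.1. Cost on a line segment.** The dependence on $\kappa$ and $N$ in (14) already occurs in degree one.

THEOREM 4.1. *Let $2\le N-1\le\kappa/32$ and $\delta=\epsilon\le1/\kappa$. There are a matrix $A$ with condition number at most $\kappa$ and orthonormal vectors $a_0,a_1$ such that $b(t)=a_0+ta_1$ gives*

$$S\ge\frac{N-1}5,\qquad W\ge\frac{\sqrt{\kappa(N-1)}}{50}.$$

*Proof.* Let $m=\lfloor\sqrt{\kappa h/32}\rfloor\ge1$ and $a=2h/m$. Define the matrices of order $m+1$

$$K=\Delta+a(e_0e_0^T+e_me_m^T),\qquad D=\operatorname{diag}(2,1,\dots,1,2),\qquad J=D^{-1}KD^{-1}.$$

Rows $0,\dots,m-1$ of $K$ annihilate the vector with entries $1+ai$. So $J$ is a chain with

$$\pi_i=(1+ai)/2\le1\quad(0<i<m),\qquad\pi_m=1+2h.\tag{16}$$

We have $\|J\|\le\|K\|\le4$. The Cauchy–Schwarz inequality gives $x_i^2\le(1/a+m)\,x^TKx\le(m/h)\,x^TKx$. Hence $\lambda_{\min}(K)\ge h/(2m^2)$, and the condition number of $J$ is at most $32m^2/h\le\kappa$.

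Delete row and column $0$ of $J$. Choose a unit eigenvector $w$ of the remaining matrix with $w_1^2\ge1/m$, let $\lambda$ be its eigenvalue, and set $w_0=0$. Then $Jw=\lambda w+J_{01}w_1e_0$. The number $\chi=J_{01}w_1/\lambda$ has absolute value at least $1/(16\sqrt m)$. Put $\eta=\sqrt5\,\epsilon/\chi$. Since $m^2\le\kappa/64$ and $\kappa\ge64$, we have $\eta^2<1$. Define

$$A=\lambda I_2\oplus J,\qquad a_0=(1,0)\oplus0,\qquad a_1=(0,\sqrt{1-\eta^2})\oplus\eta w.$$

By interlacing, $A$ has the same condition number as $J$.

The first run solves for the eigenvector $a_0$ and leaves the residuals $ta_1$. Their relative norms are $f(t)=t/\sqrt{1+t^2}$. Since $f(h)>\epsilon$, the second system is a seed. As $a_1^TAa_1=\lambda$, one CG step replaces $ta_1$ by $-\sqrt5\,\epsilon t\,(0\oplus e_0)$. The relative residuals become $\epsilon f(t)/f(\frac12)$. This ends the second run, and all systems with $t\le\frac12$ pass their tests.

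Suppose that $p$ further runs have taken place, each with $m$ steps. By Lemma 3.2, the relative residuals are

$$\epsilon(1+2h)^{-p}f(t)/f(\tfrac12).$$

When the turn of $t>\frac12$ comes, this expression is at most $\epsilon$ at $t'=\max\{\frac12,t-h\}$. Moreover $f(t)/f(t')\le t/t'\le1+2h$. So a new seed starts with relative residual in $(\epsilon,(1+2h)\epsilon]$. By (16), its run also has exactly $m$ steps.

To solve the system at $t=1$ we need $(1+2h)^p\ge\sqrt{5/2}$, and hence $p\ge0.229/h$. Together with $m\ge\frac12\sqrt{\kappa h/32}$, this proves both bounds. $\square$

**4.2. Accuracy needed for $d+1$ seeds.** For polynomials of degree $d$, Corollary 3.7 suggests the seed tolerance $\epsilon^{d+1}$. Smoothness keeps the seeds apart, however, and a smaller exponent suffices when $d\ge2$. Put

$$\tau_l=\max\{h,\epsilon^{1/l}\},\qquad\tau=\tau_1\tau_2\cdots\tau_d.$$

THEOREM 4.2. *Consider polynomials $b$ of degree at most $d$, where $d\ge1$, such that $1\le\|b(t)\|\le2$ on $[0,1]$.*

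(a) *There is $c=c(d,\kappa)>0$ such that $\delta\le c\,\epsilon\tau$ implies $S\le d+1$, for every such $b$ and every $A$ with condition number at most $\kappa$.*

(b) *There is $C=C(d)$ with the following property. If $\tau_d\le1/C$ and $C\epsilon\tau\le\delta\le\epsilon$, then $S\ge d+2$ for some such $b$ and some $A$ with condition number at most $3$.*

Thus the critical seed tolerance is of order $\epsilon h^d$ when $h\ge\epsilon^{1/d}$. When $h\le\epsilon$, it is of order

$$\epsilon^{\,1+(1+\frac12+\cdots+\frac1d)}.$$

*Proof.* (a) By Markov's inequality for polynomials, there is $D=D(d,\kappa)\ge1$ such that all derivatives of $\sqrt\kappa\,b$ have norm at most $D$ on $[0,1]$. Let $1/c=4(d+1)\sqrt\kappa\,(4D)^d$. We prove the following by induction on $l\le d$:

$$\text{any $l+1$ seed parameters have diameter at least }\tau_l/(2D).\tag{17}$$

Let $1\le l\le d+1$, and assume (17) for all smaller indices. Take seed parameters $\xi_1<\dots<\xi_l<\xi$. Let $Q$ be the product of the projectors applied before the run at $\xi$, and put $r(t)=Qb(t)$. Then $\|r(\xi)\|>\epsilon$ and $\|r(\xi_i)\|\le2\sqrt\kappa\,\delta$. The derivatives of $r$ have norm at most $D$.

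By (17), the $j$th nearest neighbor of $\xi_i$ among $\xi_1,\dots,\xi_l$ is at distance at least $\tau_j/(4D)$. The Lagrange polynomials of these $l$ nodes are therefore bounded by $(4D)^d/\tau$ on $[0,1]$. Interpolation gives

$$\epsilon<2l\sqrt\kappa\,\delta\,(4D)^d/\tau+D(\xi-\xi_1)^l\le\epsilon/2+D(\xi-\xi_1)^l.$$

Since also $\xi-\xi_1\ge h$, this proves (17) when $l\le d$. When $l=d+1$, the interpolation remainder vanishes and we get $\epsilon<\epsilon/2$. So there cannot be $d+2$ seeds.

(b) Let $C_0=\max\{d^d,2^{d+2}\}$, and let $J$ be the chain (5) with $\theta=\delta/(C_0\epsilon)\le1/2$. Define

$$A=1\oplus(J\otimes I_d),\qquad b(t)=1\oplus(e_0\otimes x(t)),\qquad x_l(t)=\frac\epsilon{\sqrt d}\Big(\frac t{\tau_l}\Big)^l,\quad1\le l\le d.$$

Then $\|x(t)\|\le1$ on $[0,1]$. The first run removes the first coordinate of every residual. Let $\xi_1<\xi_2<\cdots$ be the parameters of the later seeds.

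We first show that each later run has one step. Suppose this holds for $p$ of them. By Lemma 3.2, the residuals are represented by $G_px(t)$, where $G_p=M(u_p)\cdots M(u_1)$. The factors are contractions, so $\|G_px(t)\|\le2\epsilon$ at all grid points already treated.

Consider the next grid point $t$. If $t\le dh$, then $\|x(t)\|\le d^d\epsilon$. Otherwise $t$ has $d+1$ predecessors, and the vanishing of the $(d+1)$st difference gives $\|G_px(t)\|\le2^{d+2}\epsilon$. In both cases one step brings the residual norm to at most $\theta C_0\epsilon=\delta$.

We need an elementary estimate. Let $y(t)=\sum_{l=0}^dy_lt^l$ have norm at most $2\epsilon$ at the grid points in $[0,a]$, where $dh\le a\le1$. Then

$$\|y_l\|\le C_1\epsilon a^{-l},\tag{18}$$

with $C_1=C_1(d)\ge1$. This follows by interpolating at $0,H,\dots,dH$, where $H=h\lfloor a/(dh)\rfloor\ge a/(2d)$.

Put $C_2=2dC_1$ and $C=3C_0C_1C_2^d$. We claim that $\xi_p$ exists and $\xi_p\le C_2\tau_p$ for $p=1,\dots,d$. If $p$ is the first index for which this fails, then (18) applies to $G_{p-1}x(t)$ with $a=C_2\tau_p$. Choose a unit vector $v$ that is supported on the first $p$ coordinates and orthogonal to $u_1,\dots,u_{p-1}$. Then $v^TG_{p-1}=v^T$, and $v_l^2\ge1/d$ for some $l\le p$. So (18) gives

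$$d^{-1}\tau_l^{-l}\le C_1(C_2\tau_p)^{-l}.$$

This is impossible because $\tau_l\le\tau_p$, and the claim follows.

Suppose now that $\xi_d$ is the last seed. Then (18) applies to $y(t)=G_dx(t)$ with $a=1$. Column $l$ of $G_d$ thus has norm at most $C_1\sqrt d\,\tau_l^l$, and so $\|G_d\|\le dC_1\tau_d\le\frac12$. Put $w_p=M(u_d)\cdots M(u_{p+1})u_p$. Telescoping gives

$$(1-\theta^2)\sum_{p=1}^dw_pw_p^T=I-G_dG_d^T\succeq\tfrac34I.$$

Hence the square matrix $[w_1\cdots w_d]$ has smallest singular value at least $\frac12$.

We have $y(0)=0$ and $y(\xi_p)=\theta\sigma_pw_p$, where $\sigma_p>\epsilon$ is the initial residual norm of that seed. Let $\Omega(t)=t\prod_{p=1}^d(t-\xi_p)$. The leading coefficient of $y$ is its divided difference at the zeros of $\Omega$. Therefore

$$C_1\epsilon\ge\|y_d\|=\Big\|\sum_{p=1}^d\frac{\theta\sigma_p}{\Omega'(\xi_p)}w_p\Big\|\ge\frac{\theta\epsilon}{2|\Omega'(\xi_1)|}\ge\frac{\theta\epsilon}{2\xi_1\cdots\xi_d}\ge\frac{\theta\epsilon}{2C_2^d\tau}.$$

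It follows that $\delta=C_0\epsilon\theta\le2C_0C_1C_2^d\,\epsilon\tau<C\epsilon\tau$, a contradiction. So there are at least $d+2$ seeds in all. $\square$

**5. Block seed method.** The block method of [3] divides the columns into consecutive groups of size $q$. A group becomes a seed if one of its columns fails the test, and block CG runs until all its columns pass. The projector is (2), with $V$ a basis of the block Krylov subspace. Let $S_q^*$ be the worst-case number of seed groups for rank at most $k$ and at most $N$ groups.

THEOREM 5.1. *Assume* (3), *$\delta=\epsilon$, and $k>q$. Then*

$$\min\Big\{N,\Big\lceil\frac{(k-q)L}\mu\Big\rceil\Big\}\le S_q^*\le\min\Big\{N,\ 1+\frac\Lambda\mu\Big\}.$$

*The lower bound is attained without breakdown of block CG.*

*Proof.* In run $p$, choose a column that fails its test after $m_p-1$ steps, and let $r_p$ be its initial residual. The block subspace contains the Krylov subspace of $r_p$, so (4) and (10) hold. For the norm $|\cdot|$, Lemmas 3.1 and 3.3 use only that $\tilde\Pi$ is an orthogonal projector. The first inequality in (9) therefore holds with the same proof, and it gives the upper bound.

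For the lower bound, take the problem $(A,B)$ from the proof of Theorem 3.6 with rank parameter $k-q+1$. Let $J'$ be a chain (6) whose length exceeds the cost of that problem. Use the matrix $A\oplus(J'\otimes I_{q-1})$, and replace each column $b^{(j)}$ by the group

$$b^{(j)}\oplus0,\qquad b^{(j)}\oplus\eta\,(e_0\otimes f_i),\quad i=1,\dots,q-1,$$

where the $f_i$ are orthonormal. The rank is at most $k$.

Each block Krylov subspace is the direct sum of the original Krylov subspace and $q-1$ copies of one for $J'$. On these copies the method performs restarted CG from $e_0$. After $i$ steps in total, that residual has its last nonzero entry in position $i$. So every block subspace has full dimension, and no breakdown occurs.

The added components have norm at most $\eta\sqrt\kappa$, and all tests in the original problem are strict. For small $\eta>0$, each group therefore passes or fails exactly when the original column does. $\square$

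*Remark.* Let $k\ge2q$ and $N=\infty$. As $\epsilon\to0$, blocking reduces the worst-case number of restarts by a factor of at most $(k-1)/(k-q)<2$, although each step costs $q$ products.

**6. Conclusion.** Lemma 3.3 shows that the rank of $B$ limits the total progress made by the seed runs. It does not prevent this progress from being split among many short runs, and then the acceleration of CG is lost. We have determined the resulting worst-case restarts and cost, as well as the seed tolerances that recover the counts predicted in [3]. To control the cost, it is enough to solve each seed to half the required tolerance.

Our lower bounds concern exact arithmetic and seeds taken in the given order. They do not cover rules that choose the seed by the size of its residual, and they do not describe typical problems such as the experiments in [3].
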